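\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\dmin}{\Delta_{\min}}

\title{Optimal Gap-Dependent Regret for Private Stochastic\\ Online Learning When Users Can Leave the Queue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider stochastic decision-theoretic online learning under pure differential privacy when the absence of one user can change the rounds at which other users are served.
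For $K$ actions and gap $\Delta$, Cesari and Colomboni \cite{cesari2026} showed that hiding the replacement of one loss vector has optimal regret of order $\log K/\Delta+\log K/\varepsilon$.
If a user withdraws instead, a later user fills the vacant round and leaves another vacancy, and so on.
We prove that, when the chain of vacancies may consist of $k$ runs of consecutive rounds, the optimal regret is of order
\[
  \frac{\log K}{\Delta}+\frac{\log K}{\varepsilon}\,
  \min\Bigl\{k,\ \log K,\ \log\frac e\Delta\Bigr\}.
\]
Thus a first-come-first-served queue ($k=1$) costs nothing extra, although every later round changes.
A queue with two priority classes ($k=\infty$) brings back the extra logarithm that \cite{cesari2026} removed.
The main upper bound uses a new rank-based selection rule, whose infinitely many selections are jointly $\varepsilon$-private even when the input of every one of them is perturbed.
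The lower bound uses one withdrawal to postpone evidence at many time scales simultaneously.
\end{abstract}

\section{Introduction}

In stochastic decision-theoretic online learning (DTOL) \cite{freund1997}, a learner serves one user per round.
It picks one of $K$ actions and then sees that user's losses for all actions.
For i.i.d.\ users and a gap $\dmin$ between the two best actions, Hu and Mehta \cite{hu2024} asked for the optimal regret under pure differential privacy.
Wu and Wang \cite{wu2026} reached a privacy term of order $\log^2K/\varepsilon$.
Cesari and Colomboni \cite{cesari2026} then obtained the optimal rate
\[
  \frac{\log K}{\dmin}+\frac{\log K}{\varepsilon}.
\]

Their algorithm makes one private selection per dyadic block.
It can spend the whole privacy budget on each of them, because replacing one loss vector affects only one block.
This presumes that all other users keep their rounds.
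When users wait in a queue, that is false: if one of them opts out, those behind move forward, and every later block changes.
The two streams still differ by the data of one person, but the algorithm of \cite{cesari2026} can have unbounded privacy loss between them (Remark~\ref{rem:source}).
We therefore ask the following question.
\begin{quote}
\emph{Is the price of privacy still $\log K/\varepsilon$ when one user's absence moves the other users?}
\end{quote}

The answer depends on how the vacancy is filled.
In a single first-come-first-served line, the vacancy travels through consecutive rounds, and we show that the price is unchanged.
Suppose instead that urgent users are served on arrival and routine users take the remaining rounds.
Then the vacancy jumps over the urgent users.
We show that each permitted jump adds a term of order $\log K/\varepsilon$, until the price saturates at
\[
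  \frac{\log K}{\varepsilon}\min\Bigl\{\log K,\ \log\frac e{\dmin}\Bigr\}.
\]

There are three arguments.
For a single line, we replace the random prefix of \cite{cesari2026} by a window with a random offset.
Hiding a shift by one round becomes geometrically cheaper as the blocks grow.
For arbitrary jumps, no offset hides the change, so we replace the softmax by a rule built on the order statistics of the empirical gaps.
The $i$th order statistic is charged an amount of privacy proportional to $\log\frac{i}{i-1}$ over the entire run, and these charges add up to $\log K$.
For the lower bound, we encode the best action as a word whose letters become relevant at different times.
With $O(\log K/\varepsilon)$ withdrawals, the evidence on every letter can be postponed past its deadline.

\paragraph{Contributions.}
We determine the minimax regret up to universal constants, jointly in $K$, the gap, $\varepsilon$, and the number of jumps (Theorem~\ref{thm:main}).
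Theorem~\ref{thm:window} attains the rate of \cite{cesari2026} under a strictly stronger privacy guarantee.
Theorem~\ref{thm:rank} attains the rate of \cite{wu2026} even if one loss vector is changed in \emph{every} dyadic block.
Both algorithms satisfy pure privacy over an infinite horizon, and neither uses the gap or the horizon.

\section{Related Work}

\paragraph{Private stochastic online learning.}
Without privacy, the gap-dependent rate is $\log K/\dmin$ \cite{mourtada2019}.
Hu, Huang, Mehta and Hegde \cite{hu2021} proved the lower bound $\log K/\dmin+\log K/\varepsilon$ and an upper bound with privacy term $\log K\log T/\varepsilon$.
The improvements in \cite{wu2026,cesari2026} were described above.
All these works compare streams that differ by a replacement in place.
We use one lemma of \cite{cesari2026}, restated as Lemma~\ref{lem:cc}.

\paragraph{Streams that shift.}
Event-level privacy under continual observation goes back to \cite{dwork2010}.
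The work closest to our model is that of Andersson, Chaturvedi, Henzinger and Safavi \cite{andersson2026}.
They study edit-neighboring streams, in which one participation shifts all later events, and the broader relation of prefix-sum neighbors.
For continual counting, they show that the first relation allows polylogarithmic error and the second does not.
Chan, Shi, Zhao and Zhou \cite{chan2026} handle such shifts in continual learning by buffering, with an $(\varepsilon,\delta)$ guarantee.
The idea of hiding a shift behind noisy boundaries also appears in differentially oblivious algorithms \cite{chan2019}.
Our first algorithm borrows that idea, together with the standard device of mixing with the uniform distribution to obtain pure privacy.
Cummings, Krehbiel, Lai and Tantipongpipat \cite{cummings2018} compare growing databases snapshot by snapshot and divide the budget among the snapshots.
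The term \emph{vacancy chain} is due to White \cite{white1970}.

\paragraph{Repeated private selection.}
Several ingredients of our second algorithm have precedents.
Shifting one hidden threshold to pay for many comparisons is the principle of the sparse vector technique \cite{dwork2014}.
Gupta, Ligett, McSherry, Roth and Talwar \cite{gupta2010} analyze repeated exponential mechanisms \cite{mcsherry2007} through their normalizing constants, without composition.
The large margin mechanism \cite{chaudhuri2014} adapts to the number of near-optimal candidates.
Polynomial tails are used to tolerate a data-dependent noise scale in \cite{nissim2007}.

\paragraph{Adversarial losses and lower bounds.}
Against oblivious adversaries and under replacement, terms of order $\log K\log(KT)/\varepsilon$ appear in the upper bounds of \cite{asi2023,li2026}.
Lower bounds for private online learning on adversarial streams are proved in \cite{li2024} by combining packing \cite{hardt2010} with the online constraint.
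Our lower bound uses the same two principles, but it requires accuracy only on i.i.d.\ streams.

\paragraph{This work.}
To our knowledge, gap-dependent regret has not been studied under any neighboring relation that moves users.
The new ingredients are the rank-based rule, a threshold that enforces geometric growth on arbitrary inputs, and the postponement argument.

\section{Model}

Let $K\ge2$, write $[n]=\{1,\ldots,n\}$, and let $\log$ be the natural logarithm.
The notation $a\lesssim b$ means $a\le cb$ for a universal constant $c$.

The loss vectors $X_1,X_2,\ldots\in[0,1]^K$ are i.i.d.
As in \cite{cesari2026}, their coordinates need not be independent.
An algorithm chooses $I_t\in[K]$ as a measurable function of $X_1,\ldots,X_{t-1}$ and an independent random seed.
It sees no user identities or priority labels.
Put $\mu_j=\E[X_{1,j}]$ and $\Delta_j=\mu_j-\min_i\mu_i$.
We assume that exactly one gap is zero and write $\dmin$ for the smallest positive gap.
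The pseudoregret is
\[
  \Reg_T=\sum_{t=1}^T\E[\Delta_{I_t}].
\]

\begin{definition}[Vacancy chains]
Let $x,x'\in([0,1]^K)^T$, and let $C=\{t_1<\cdots<t_n\}\subseteq[T]$ be nonempty.
We say that $x'$ arises from $x$ by a \emph{withdrawal along the chain} $C$ if
\[
  x'_{t_i}=x_{t_{i+1}}\quad(1\le i<n),
  \qquad
  x'_t=x_t\quad(t\notin C).
\]
The vector $x'_{t_n}$ is arbitrary.
A \emph{run} of $C$ is a maximal set of consecutive integers contained in $C$.
For $k\in\{1,2,\ldots\}\cup\{\infty\}$, two streams are \emph{$k$-neighbors} if one arises from the other by a withdrawal along a chain with at most $k$ runs.
\end{definition}

The user at round $t_1$ leaves, the other users on the chain move up, and a newcomer takes the last vacancy.
For every $k$, the two streams differ as multisets in at most one element.

A chain with one element is a replacement in place.
The chain $\{t,t+1,\ldots,T\}$ is a deletion from a single line.
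Both have one run.
Every chain $C$ occurs in the two-class queue of the introduction, by declaring the rounds in $C$ routine and the others urgent.
That queue therefore corresponds to $k=\infty$.

\begin{definition}[Pure privacy for a neighboring relation]
An algorithm is $\varepsilon$-private for a symmetric relation on streams if
\[
  \Pb\bigl((I_1,\ldots,I_T)\in S\mid x\bigr)
  \le e^\varepsilon\,
  \Pb\bigl((I_1,\ldots,I_T)\in S\mid x'\bigr)
\]
for all $T\ge1$, all related $x,x'\in([0,1]^K)^T$, and all $S\subseteq[K]^T$.
Here the input is fixed and only the seed is random.
\end{definition}

We study the minimax regret
\[
  \cR_k(K,\Delta,\varepsilon)=\inf\ \sup_{\dmin\ge\Delta}\ \sup_{T\ge1}\ \Reg_T.
\]
The infimum is over algorithms that are $\varepsilon$-private for $k$-neighbors, and the first supremum is over loss distributions.

\section{Algorithms and Main Results}

Both algorithms take a parameter $\varepsilon\in(0,1]$.
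They play one action $A_r$ throughout their $r$th block, $r\ge0$, and draw $A_0$ uniformly.
All draws use fresh randomness.

\paragraph{The random-window algorithm.}
Set
\[
  \eta=\frac\varepsilon8,\qquad
  h_r=2^r\Bigl\lceil\frac{24\log K}{\varepsilon}\Bigr\rceil,\qquad
  \gamma_r=2^{-r/2}\,\frac\varepsilon8,\qquad
  \beta_r=2Ke^{-\gamma_rh_r}.
\]
Since $\gamma_rh_r\ge3\cdot2^{r/2}\log K$ and $2K\le K^2$, we have $\beta_r\le2^{-2^{r/2}}$.
Divide time into consecutive blocks $H_0,H_1,\ldots$ with $|H_r|=4h_r$.
After block $H_r$, draw a length $M_r$ uniformly from $\{h_r+1,\ldots,2h_r\}$ and an offset $S_r$ from
\[
  \pi_r(s)\propto e^{-\gamma_r|s-h_r|},\qquad s\in\{0,\ldots,2h_r\}.
\]
Let $L$ be the sum of the loss vectors in positions $S_r+1,\ldots,S_r+M_r$ of the block.
With probability $\beta_r$, draw $A_{r+1}$ uniformly.
Otherwise, draw $A_{r+1}=j$ with probability proportional to $e^{-\eta L_j}$.

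\paragraph{The rank algorithm.}
A \emph{gap vector} is a vector $G\in[0,\infty)^K$ with minimum zero.
Its order statistics are $0=G_{(1)}\le\cdots\le G_{(K)}$.
Define
\[
  \lambda_i=\log\frac{i}{i-1},\qquad
  \clip(z)=\min\{2,\max\{\tfrac12,z\}\},\qquad
  \Phi_G(g)=\sum_{i=2}^K\lambda_i\clip\Bigl(\frac{G_{(i)}}{g}\Bigr).
\]
Note that $\lambda_i\ge1/i$, that $\sum_{i=2}^K\lambda_i=\log K$, and that $\Phi_G$ is nonincreasing on $(0,\infty)$.
Given a threshold $\sigma>0$, let
\begin{equation}\label{eq:rule}
  g_j=\max\{G_j,\sigma\},\qquad
  w_j=\Bigl(\frac{\sigma}{g_j}\Bigr)^3e^{4\Phi_G(g_j)},\qquad
  p_j(G,\sigma)=\frac{w_j}{\sum_{l=1}^Kw_l}.
\end{equation}
All actions below the threshold have the same weight.
Above the threshold, the weights decay polynomially, and they decay faster where the number of competing actions grows quickly.

The algorithm uses the blocks $B_r=\{2^r,\ldots,2^{r+1}-1\}$.
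At the start, it draws one standard exponential variable $\xi$ and sets
\[
  \theta=\theta_0(1+\xi),\qquad \theta_0=2\cdot10^5\,\frac{\log K}{\varepsilon}.
\]
After block $B_r$, it computes
\[
  L_r=\sum_{t\in B_r}X_t,\qquad
  G_{r,j}=L_{r,j}-\min_iL_{r,i},\qquad
  D_r=\max_{1\le q\le r}\|G_q-2G_{q-1}\|_\infty,
\]
with $D_0=0$.
Thus $D_r$ measures how far the empirical gaps have been from doubling exactly.
The algorithm sets $\sigma_r=\theta+12D_r$ and draws $A_{r+1}$ from $p(G_r,\sigma_r)$.

\begin{theorem}[Optimal rate]\label{thm:main}
For all $K\ge2$, $\Delta\in(0,1/2]$, $\varepsilon>0$, and $k\in\{1,2,\ldots\}\cup\{\infty\}$,
\[
  \cR_k(K,\Delta,\varepsilon)
  =\Theta\left(
  \frac{\log K}{\Delta}+\frac{\log K}{\varepsilon}\,
  \min\Bigl\{k,\ \log K,\ \log\frac e\Delta\Bigr\}\right),
\]
with universal implied constants.
\end{theorem}

The upper bound comes from the next two theorems.
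We have made no attempt to reduce the numerical constants.

\begin{theorem}[A single line]\label{thm:window}
The random-window algorithm is $\varepsilon$-private for $1$-neighbors.
For every loss distribution with a unique best action and every $T$, it satisfies
\[
  \Reg_T\le2000\left(\frac{\log K}{\dmin}+\frac{\log K}{\varepsilon}\right).
\]
\end{theorem}

Call $x,x'\in([0,1]^K)^T$ \emph{block neighbors} if $\|\sum_{t\in B_r}(x_t-x'_t)\|_\infty\le1$ for every $B_r\subseteq[T]$.
This relation contains that of $\infty$-neighbors (Lemma~\ref{lem:chains}).
It also covers an unidentified user who returns once in every dyadic block, forever.

\begin{theorem}[Arbitrary chains]\label{thm:rank}
The rank algorithm is $\varepsilon$-private for block neighbors.
For every loss distribution with a unique best action and every $T$, it satisfies
\[
  \Reg_T\lesssim\frac{\log K}{\dmin}+\frac{\log K}{\varepsilon}\,
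  \min\Bigl\{\log K,\ \log\frac e{\dmin}\Bigr\}.
\]
\end{theorem}

\begin{corollary}[Prefix-sum neighbors]\label{cor:prefix}
The rate for $k=\infty$ is also the minimax rate for block neighbors.
The same holds for prefix-sum neighbors, defined by $\max_{t\le T}\|\sum_{s\le t}(x_s-x'_s)\|_\infty\le1$.
\end{corollary}

For $k=1$ and for $k\ge\log K$, one of the two algorithms is optimal for all gaps simultaneously.
For intermediate $k$, our proof of Theorem~\ref{thm:main} uses $\Delta$ to choose between them.

\begin{remark}[Relation to \cite{cesari2026}]\label{rem:source}
The algorithm of \cite{cesari2026} applies a softmax with fixed $\eta>0$ to a prefix of $B_r$ whose length is uniform on $\{2^{r-1}+1,\ldots,2^r\}$.
It was designed for replacements, and it has no finite privacy parameter for $1$-neighbors.
To see this, take $K=2$, let $x_t=(1,0)$ if $t$ is a power of two and $x_t=(0,0)$ otherwise, and let $x'_t=x_{t+1}$.
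The nonzero vector of each block comes first in $x$ and last in $x'$.
Hence $\Pb(A_{r+1}=1\mid x)=1/(1+e^\eta)$, whereas $\Pb(A_{r+1}=1\mid x')\to1/2$.
The selections are independent, so the likelihood ratio of the event $\{A_1=\cdots=A_s=1\}$ is unbounded as $s\to\infty$.
\end{remark}

\section{Proofs}

\subsection{Auxiliary facts}

\begin{lemma}[Two properties of chains]\label{lem:chains}
Let $x,x'\in([0,1]^K)^T$ be $k$-neighbors.
\begin{enumerate}[label=(\roman*),nosep]
\item For every interval $J\subseteq[T]$, we have $\|\sum_{t\in J}(x_t-x'_t)\|_\infty\le1$.
\item The two streams are joined by a path of at most $k$ steps between $1$-neighbors.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $x'$ arise from $x$ along $C=\{t_1<\cdots<t_n\}$.
If $J\cap C$ is empty, the sum in (i) is zero.
Otherwise $J\cap C=\{t_a,\ldots,t_b\}$, and the sum telescopes to $x_{t_a}-x'_{t_b}\in[-1,1]^K$.
For (ii), change $x$ into $x'$ one run at a time.
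Each step is a withdrawal along that run.
\end{proof}

\begin{lemma}[{\cite[Lemma 5]{cesari2026}}]\label{lem:cc}
Let $0<\eta\le1/8$, and let the losses be i.i.d.\ in $[0,1]^K$ with a unique best action.
Let $F_m$ be the expected gap of an action $j$ drawn with probability proportional to $\exp(-\eta\sum_{s=1}^mX_{s,j})$.
Then
\[
  \sum_{m\ge1}F_m\le200\,\frac{\log K}{\dmin}+4\,\frac{\log K}{\eta}.
\]
\end{lemma}

We also use two standard facts.
Order statistics are $1$-Lipschitz for the supremum norm.
Iterating the privacy inequality along a path of $n$ neighboring steps gives the factor $e^{n\varepsilon}$, which is known as group privacy.

\subsection{The random-window algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:window}]
\emph{Privacy.}
Let $x'$ arise from $x$ along $C=\{a,\ldots,b\}\subseteq[T]$.
The actions up to time $T$ are determined by $A_0$ and by the selections made after the blocks that end before $T$.
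On a fixed input these selections are independent.
It therefore suffices to add up their absolute log-likelihood ratios.

A block disjoint from $C$ contributes zero.
At most two blocks contain $a$ or $b$.
In such a block, every window sum changes by at most $1$ in each coordinate, by Lemma~\ref{lem:chains}(i).
The numerator and the denominator of the softmax then each change by a factor of at most $e^\eta$.
Mixing with data-independent weights preserves this bound, so the block contributes at most $2\eta$.

In every remaining block $H_r$, we have $x'_t=x_{t+1}$ for all $t\in H_r$.
Fix such a block and an action $j$, and drop the index $r$.
For $0\le s\le2h+1$, let $u_s$ be the softmax probability of $j$ on the input $x$ with offset $s$, averaged over the window length.
The offset $2h+1$ may use the first round after the block, which is at most $b$.
The probabilities of selecting $j$ under $x$ and $x'$ are
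\[
  P=(1-\beta)Q+\frac\beta K,\qquad P'=(1-\beta)Q'+\frac\beta K,
\]
where
\[
  Q=\sum_{s=0}^{2h}\pi(s)u_s,\qquad Q'=\sum_{s=0}^{2h}\pi(s)u_{s+1}.
\]
Adjacent values of $\pi$ are within a factor $e^\gamma$ of each other.
Hence $Q\le e^\gamma Q'+\pi(0)$ and $Q'\le e^\gamma Q+\pi(2h)$.
The normalizing constant of $\pi$ is at least $(1-e^{-\gamma h})/(1-e^{-\gamma})\ge1/(2\gamma)$, so
\[
  \pi(0)=\pi(2h)\le2\gamma e^{-\gamma h}=\frac{\gamma\beta}{K}.
\]
It follows that
\[
  P\le e^\gamma(1-\beta)Q'+(1+\gamma)\frac\beta K\le e^\gamma P',
\]
and likewise $P'\le e^\gamma P$.
The total privacy loss is at most
\[
  4\eta+\sum_{r\ge0}\gamma_r=\frac\varepsilon2+\frac{\varepsilon}{8(1-2^{-1/2})}\le\varepsilon.
\]

\emph{Regret.}
The window is independent of the losses.
Given $M_r=m$, it contains $m$ i.i.d.\ loss vectors, so $\E[\Delta_{A_{r+1}}\mid M_r=m]\le\beta_r+F_m$.
The action $A_{r+1}$ is played at most $8h_r$ times.
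Therefore
\[
  \Reg_T\le4h_0+\sum_{r\ge0}\Bigl(8h_r\beta_r+8\sum_{m=h_r+1}^{2h_r}F_m\Bigr)
  \le52h_0+8\sum_{m\ge1}F_m,
\]
where we used $\sum_{r\ge0}2^{r-2^{r/2}}<6$.
Since $h_0\le26\log K/\varepsilon$, Lemma~\ref{lem:cc} bounds the right side by $1600\log K/\dmin+1608\log K/\varepsilon$.
\end{proof}

\subsection{Accuracy of the rank rule}

Fix an ordering of the actions by nondecreasing $G_j$.
Write $p_{(i)}$ for the probability that \eqref{eq:rule} assigns to the action of rank $i$.

\begin{lemma}[Accuracy]\label{lem:accuracy}
For every gap vector $G$ and every $\sigma>0$, the following hold.
\begin{enumerate}[label=(\roman*),nosep]
\item If $G_{(i)}>0$, then $p_{(i)}\le\frac1i\min\{1,(2\sigma/G_{(i)})^3\}$.
\item If $y\ge2\sigma$, then $\sum_{j:G_j\ge y}p_j\le(\sigma/y)^3$.
\end{enumerate}
\end{lemma}

\begin{proof}
The weights are nonincreasing in the rank, so $p_{(i)}\le1/i$.
This proves (i) when $G_{(i)}<2\sigma$.

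Let $N\ge1$ be the number of actions with $G_j\le\sigma$.
Each of them has weight $e^{4\Phi_G(\sigma)}$.
Fix $i$ with $g=G_{(i)}\ge2\sigma$, so that $i>N$.
For $N<l\le i$, put $z=G_{(l)}/g\le1$.
Then $G_{(l)}/\sigma\ge\max\{1,2z\}$, and consequently
\[
  \clip\Bigl(\frac{G_{(l)}}\sigma\Bigr)-\clip(z)
  \ge\max\{1,2z\}-\max\{\tfrac12,z\}\ge\tfrac12.
\]
For all other $l$, the corresponding difference is nonnegative.
Thus
\[
  \Phi_G(\sigma)-\Phi_G(g)\ge\frac12\sum_{l=N+1}^i\lambda_l=\frac12\log\frac iN.
\]
Keeping only the first $N$ weights in the denominator of \eqref{eq:rule}, we obtain
\[
  p_{(i)}\le\frac1N\Bigl(\frac\sigma g\Bigr)^3\Bigl(\frac Ni\Bigr)^2
  =\Bigl(\frac{\sigma}{G_{(i)}}\Bigr)^3\frac N{i^2}.
\]
Now (i) follows from $N\le i$, and (ii) follows from $\sum_{i>N}i^{-2}\le1/N$.
\end{proof}

\subsection{Privacy of the rank algorithm}

The privacy cost of one selection will be measured by
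\[
  \kappa(G,\sigma)=\sum_{i:\,G_{(i)}>\sigma/4}\frac{\lambda_i}{G_{(i)}}.
\]
The next lemma compares two selections when the second has a slightly larger threshold.

\begin{lemma}[One selection]\label{lem:stability}
Let $G,G'$ be gap vectors with $\|G-G'\|_\infty\le2$.
Let $\sigma\ge1000$ and $\sigma+2\le\sigma'\le\sigma+146$.
Then, for every $j\in[K]$,
\[
  p_j(G,\sigma)\le e^{12500\,\kappa(G,\sigma)}\,p_j(G',\sigma').
\]
\end{lemma}

\begin{proof}
Write $\kappa=\kappa(G,\sigma)$ and $w_j=a_jb_j$, where $a_j=(\sigma/g_j)^3$ and $b_j=e^{4\Phi_G(g_j)}$.
Primes denote the same quantities for $(G',\sigma')$.
We have $g_j\ge1000$ and $g_j-2\le g'_j\le g_j+146$.

\emph{The polynomial factor.}
We claim that $a'_j\ge a_j$.
If $g'_j=\sigma'$, this holds because $a'_j=1$.
Otherwise,
\[
  g'_j=G'_j\le g_j+2\le g_j\Bigl(1+\frac2\sigma\Bigr)\le g_j\frac{\sigma'}{\sigma},
\]
which again gives the claim.
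In the other direction, if $G_j\le\sigma$, then $a_j=1\ge a'_j$.
For every $j$, we also have
\[
  \frac{a'_j}{a_j}\le\Bigl(\frac{\sigma+146}{\sigma-2}\Bigr)^3
  \le\Bigl(1+\frac{150}\sigma\Bigr)^3\le1+\frac{600}{\sigma}.
\]
In summary,
\begin{equation}\label{eq:a}
  a_j\le a'_j\le a_j\Bigl(1+\frac{600}\sigma\,\I\{G_j>\sigma\}\Bigr).
\end{equation}

\emph{The rank factor.}
Fix an action $j$ and a rank $i\ge2$.
Put $z=G_{(i)}/g_j$ and $z'=G'_{(i)}/g'_j$.
Then
\[
  |z'-z|=\frac{|G'_{(i)}-G_{(i)}+z(g_j-g'_j)|}{g'_j}
  \le\frac{2+146z}{g_j-2}\le0.01+0.15z.
\]
If $z\le1/4$, then $z'\le1/2$.
If $z\ge3$, then $z'\ge2$.
In both cases $\clip(z')=\clip(z)$.
In the remaining case, $G_{(i)}>g_j/4\ge\sigma/4$ and $g_j>G_{(i)}/3$, so
\[
  |\clip(z')-\clip(z)|\le\frac{440}{g_j-2}\le\frac{441}{g_j}\le\frac{1400}{G_{(i)}}.
\]
Multiplying by $4\lambda_i$ and summing over $i$ gives
\begin{equation}\label{eq:b}
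  |\log b'_j-\log b_j|\le5600\kappa.
\end{equation}

\emph{Normalization.}
Lemma~\ref{lem:accuracy}(i) and the inequality $\min\{1,u^3\}\le u$ give $p_{(i)}\le2\sigma\lambda_i/G_{(i)}$ whenever $G_{(i)}>0$.
Hence $\sum_{l:G_l>\sigma}p_l(G,\sigma)\le2\sigma\kappa$.
By \eqref{eq:a} and \eqref{eq:b},
\[
  w'_j\ge e^{-5600\kappa}w_j,
  \qquad
  \sum_lw'_l\le e^{5600\kappa}(1+1200\kappa)\sum_lw_l.
\]
Dividing these bounds gives $p_j(G',\sigma')\ge e^{-12400\kappa}p_j(G,\sigma)$.
\end{proof}

The following lemma holds on every input, with no stochastic assumption.
It is the reason for including $D_r$ in the threshold.

\begin{lemma}[All selections]\label{lem:budget}
For every loss sequence and every value $\theta>0$,
\[
  \sum_r\kappa(G_r,\sigma_r)\le\frac{12\log K}{\theta}.
\]
\end{lemma}

\begin{proof}
Fix a rank $i\ge2$ and write $y_r=G_{r,(i)}$.
The $i$th order statistic of $2G_r$ is $2y_r$.
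Therefore
\[
  |y_{r+1}-2y_r|\le D_{r+1}\le\frac{\sigma_{r+1}}{12}.
\]
Call $r$ \emph{active} if $y_r>\sigma_r/4$, and let $r<r'$ be two consecutive active indices.
We have $y_{r+1}\le y_{r'}$.
Indeed, either $r+1=r'$, or $r+1$ is inactive and
\[
  y_{r+1}\le\frac{\sigma_{r+1}}4\le\frac{\sigma_{r'}}4<y_{r'},
\]
because the thresholds are nondecreasing.
Consequently,
\[
  2y_r\le y_{r+1}+\frac{\sigma_{r'}}{12}\le\frac43\,y_{r'}.
\]
Thus $y_r$ grows by a factor of at least $3/2$ from one active index to the next.
At the first active index it exceeds $\theta/4$.
Hence
\[
  \sum_{r\text{ active}}\frac1{y_r}\le\frac4\theta\sum_{q\ge0}\Bigl(\frac23\Bigr)^q=\frac{12}\theta.
\]
Multiply by $\lambda_i$ and sum over $i$.
\end{proof}

\begin{proposition}[Global privacy]\label{prop:privacy}
The rank algorithm is $\varepsilon$-private for block neighbors.
\end{proposition}

\begin{proof}
Let $x,x'$ be block neighbors of length $T\in B_s$.
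The actions up to time $T$ are determined by $A_0,\ldots,A_s$, and $A_0$ is independent of everything else.
For $r<s$, we have $\|G_r-G'_r\|_\infty\le2$, and hence $|D_r-D'_r|\le6$.

For $\theta\ge\theta_0$, compare the run on $x$ with value $\theta$ to the run on $x'$ with value $\theta+74$.
Their thresholds are
\[
  \sigma_r=\theta+12D_r,\qquad\sigma'_r=\theta+74+12D'_r.
\]
They satisfy $\sigma_r\ge1000$ and $2\le\sigma'_r-\sigma_r\le146$.
By Lemmas~\ref{lem:stability} and~\ref{lem:budget}, for all $j_1,\ldots,j_s\in[K]$,
\[
  \prod_{r<s}p_{j_{r+1}}(G_r,\sigma_r)
  \le e^{150000\log K/\theta_0}\prod_{r<s}p_{j_{r+1}}(G'_r,\sigma'_r).
\]
The density $\varphi$ of $\theta$ satisfies $\varphi(\theta)=e^{74/\theta_0}\varphi(\theta+74)$ on $[\theta_0,\infty)$.
Multiply the last display by $\varphi(\theta)$ and integrate over $[\theta_0,\infty)$.
On the right, change variables to $\theta+74$ and enlarge the range of integration back to $[\theta_0,\infty)$.
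This yields
\[
  \Pb(A_{1:s}=j_{1:s}\mid x)
  \le e^{(150000\log K+74)/\theta_0}\,\Pb(A_{1:s}=j_{1:s}\mid x').
\]
The exponent is at most $\varepsilon$.
Summing over outcomes completes the proof.
\end{proof}

\subsection{Regret of the rank algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
Privacy is Proposition~\ref{prop:privacy}.
For the regret, label the actions so that $0=\Delta_1<\Delta_2\le\cdots\le\Delta_K$, and define
\[
  R_r=2^r\sum_{j=1}^K\Delta_j\,p_j(G_r,\sigma_r).
\]
Since $A_{r+1}$ is played at most $2^{r+1}$ times,
\begin{equation}\label{eq:blocks}
  \Reg_T\le1+2\sum_{r\ge0}\E[R_r].
\end{equation}

\emph{Size of the threshold.}
Let $W_r=\max_j|G_{r,j}-2^r\Delta_j|$.
Since $W_r\le2\max_j|L_{r,j}-2^r\mu_j|$, Hoeffding's inequality and a union bound give
\[
  \Pb\Bigl(W_r>\sqrt{2^{r+1}(\log(2K)+u)}\Bigr)\le e^{-u}\qquad(u\ge0).
\]
Hence $(\E[W_r^3])^{1/3}\lesssim v_r$, where $v_r=\sqrt{2^r\log K}$.
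Put
\[
  \rho_r=\theta+24\sum_{q=0}^rW_q.
\]
Because $\|G_q-2G_{q-1}\|_\infty\le W_q+2W_{q-1}$, we have $\sigma_r\le\rho_r$.
By Minkowski's inequality,
\begin{equation}\label{eq:rho}
  (\E[\rho_r^3])^{1/3}\lesssim\frac{\log K}{\varepsilon}+v_r.
\end{equation}

\emph{One block.}
If $2^r\Delta_j\ge y\ge4\rho_r$, then $G_{r,j}\ge y-W_r\ge y/2\ge2\sigma_r$.
Lemma~\ref{lem:accuracy}(ii) therefore gives, for every $y>0$,
\[
  \sum_{j:\,2^r\Delta_j\ge y}p_j(G_r,\sigma_r)\le\min\Bigl\{1,\Bigl(\frac{4\rho_r}{y}\Bigr)^3\Bigr\}.
\]
The integral of the left side over $y>0$ is $R_r$, and the integral of the right side is $6\rho_r$.
The left side is constant on $(0,y_0]$, where $y_0=2^r\dmin$.
So its integral is also at most $\frac32(4\rho_r)^3/y_0^2$.
Together with $\Delta_j\le1$, this shows that
\begin{equation}\label{eq:oneblock}
  R_r\le\min\Bigl\{2^r,\ 6\rho_r,\ \frac{96\rho_r^3}{(2^r\dmin)^2}\Bigr\}.
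\end{equation}

Let $r_*\ge0$ be the largest integer with $2^{r_*}\le2\log K/\varepsilon^2$.

\emph{Late blocks.}
For $r>r_*$, we have $\log K/\varepsilon\le v_r$.
Using \eqref{eq:rho}, \eqref{eq:oneblock}, and $2^r=v_r^2/\log K$, we get
\[
  \E[R_r]\lesssim\min\Bigl\{v_r,\ \frac1{v_r}\Bigl(\frac{\log K}{\dmin}\Bigr)^2\Bigr\}.
\]
The sequence $v_r$ is geometric.
Splitting the sum at $v_r=\log K/\dmin$ gives
\begin{equation}\label{eq:late}
  \sum_{r>r_*}\E[R_r]\lesssim\frac{\log K}{\dmin}.
\end{equation}

\emph{Early blocks, summed by scale.}
Put $\rho=\rho_{r_*}$.
Then $\rho_r\le\rho$ for $r\le r_*$, and $\E[\rho]\lesssim\log K/\varepsilon$ by \eqref{eq:rho}.
Apply the three bounds in \eqref{eq:oneblock} on the ranges $2^r\le\rho$, $\rho<2^r\le\rho/\dmin$, and $2^r>\rho/\dmin$, respectively.
Pathwise,
\begin{equation}\label{eq:scale}
  \sum_{r\le r_*}R_r\le2\rho+6\rho\Bigl(1+\log_2\frac1{\dmin}\Bigr)+128\rho
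  \lesssim\rho\log\frac e{\dmin}.
\end{equation}

\emph{Early blocks, summed by rank.}
Let $f(y)=\min\{y,8\rho^3/y^2\}$, with $f(0)=0$.
This function is $2$-Lipschitz.
For every $a>0$, splitting at $2^ra=2\rho$ gives
\[
  \sum_{r\ge0}f(2^ra)\le4\rho+\frac83\rho\le7\rho.
\]
We have $2^r\Delta_j\le G_{r,j}+W_r$ for every action $j$, and $|G_{r,(i)}-2^r\Delta_i|\le W_r$ for every rank $i$.
By Lemma~\ref{lem:accuracy}(i), for $r\le r_*$,
\[
  R_r\le W_r+\sum_{i=2}^K\frac{f(G_{r,(i)})}{i}
  \le W_r+\sum_{i=2}^K\frac{f(2^r\Delta_i)+2W_r}{i}.
\]
Since $\sum_{r\le r_*}W_r\le\rho/24$ and $\sum_{i=2}^K1/i\le\log K$, it follows that
\begin{equation}\label{eq:rank}
  \sum_{r\le r_*}R_r\le\frac\rho{24}+\Bigl(7\rho+\frac\rho{12}\Bigr)\log K\le8\rho\log K.
\end{equation}

Take the expectation of the better of \eqref{eq:scale} and \eqref{eq:rank}, add \eqref{eq:late}, and substitute into \eqref{eq:blocks}.
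The initial term is absorbed because $1\le2\log K/\dmin$.
\end{proof}

\subsection{Lower bounds}

The first lemma is known up to constants \cite{mourtada2019,hu2021}.
We include a short proof that covers our whole parameter range.

\begin{lemma}[Baseline]\label{lem:baseline}
For all parameters in Theorem~\ref{thm:main},
\[
  \cR_k(K,\Delta,\varepsilon)\ge\max\Bigl\{\frac{\log K}{60\Delta},\ \frac{\log K}{7\varepsilon}\Bigr\}.
\]
\end{lemma}

\begin{proof}
Under $\Pb_0$, let all losses be independent Bernoulli variables with mean $1/2$.
Under $\Pb_j$, lower the mean of action $j$ to $1/2-\Delta$.
The likelihood ratio of the first $t-1$ rounds has second moment $(1+4\Delta^2)^{t-1}$ under $\Pb_0$.
By the Cauchy--Schwarz and Jensen inequalities,
\[
  \frac1K\sum_{j=1}^K\Pb_j(I_t=j)\le\Bigl(\frac{e^{4\Delta^2(t-1)}}K\Bigr)^{1/2}\le K^{-1/4}
  \qquad\text{if }t-1\le\frac{\log K}{8\Delta^2}.
\]
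Summing over these rounds, some $j$ gives regret at least $(1-2^{-1/4})\log K/(8\Delta)$.

For the second bound, let $\Pb_0$ now refer to the all-zero input.
Let $\Pb_j$ refer to the input on which action $j$ always has loss $0$ and all other actions always have loss $1$.
A replacement is a chain with one run, so group privacy gives $\Pb_j(I_t=j)\le e^{\varepsilon(t-1)}\Pb_0(I_t=j)$.
The average over $j$ is at most $K^{-1/2}$ if $t-1\le\log K/(2\varepsilon)$.
Hence some $j$ gives regret at least $(1-2^{-1/2})\log K/(2\varepsilon)$.
\end{proof}

\begin{proposition}[Postponing the evidence]\label{prop:lower}
Let $K\ge2^{32}$ and $0<\varepsilon\le1/400$, and let $n$ be an integer with $1\le n\le\min\{k,\log_2K\}$.
For every algorithm that is $\varepsilon$-private for $k$-neighbors, there are a loss distribution with $\dmin\ge2^{-n}$ and a horizon $T$ such that
\[
  \Reg_T\ge\frac{n\log K}{6400\,\varepsilon}.
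\]
\end{proposition}

\begin{proof}
Set
\[
  q=\lfloor K^{1/n}\rfloor,\qquad
  m=\Bigl\lfloor\frac{\log K}{200\varepsilon}\Bigr\rfloor,\qquad
  T_\ell=2^\ell m\quad(\ell\in[n]),\qquad T=T_n.
\]
Then $q\ge2$ and $\sqrt K\le q^n\le K$.
Moreover, $m\ge n$ and $m\ge\log K/(400\varepsilon)$.

\emph{The instances.}
Label $q^n$ of the actions by the distinct words in $[q]^n$, and label all other actions by $(0,\ldots,0)$.
Write $j[\ell]$ for the $\ell$th letter of action $j$.
Draw a hidden word $U$ uniformly from $[q]^n$.
Independently, draw i.i.d.\ levels $V_1,\ldots,V_T$ with
\[
  \Pb(V_t=\ell)=2^{-\ell}\quad(\ell\in[n]),\qquad\Pb(V_t=0)=2^{-n}.
\]
If $V_t=0$, let $X_t=0$.
If $V_t=\ell\ge1$, let $X_{t,j}=\I\{j[\ell]\ne U_\ell\}$.
Given $U$, the loss vectors are i.i.d., and
\[
  \Delta_j=\sum_{\ell=1}^n2^{-\ell}\,\I\{j[\ell]\ne U_\ell\}.
\]
Thus the action labeled $U$ is the unique best action, and $\dmin\ge2^{-n}$.

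Let $\tau_\ell$ be uniform on $[T_\ell]$, independently of everything else, and put
\[
  Y=\sum_{\ell=1}^n\I\{I_{\tau_\ell}[\ell]=U_\ell\}.
\]
The regret averaged over $U$ is at least
\[
  \sum_{\ell=1}^n2^{-\ell}\sum_{t=1}^{T_\ell}\Pb(I_t[\ell]\ne U_\ell)=m\,\E[n-Y].
\]
It therefore suffices to prove that $\E[n-Y]\ge n/16$.
Suppose otherwise.
Markov's inequality then gives
\begin{equation}\label{eq:success}
  \Pb(Y\ge3n/4)\ge\frac34.
\end{equation}

\emph{The postponed stream.}
Call a round $t$ \emph{early} if $V_t\ge1$ and $t\le T_{V_t}$.
Assign to it the waiting interval $\{t,\ldots,T_{V_t}\}$.
Consider a round $s\le T$, and let $\ell$ be the least index with $s\le T_\ell$.
The number of waiting intervals that contain $s$ is at most
\[
  N_\ell=\bigl|\{t\le T_\ell:V_t\ge\ell\}\bigr|.
\]
This is a binomial variable with mean at most $2m$, so
\[
  \Pb(N_\ell>6m)\le e^{-6m}\,\E[e^{N_\ell}]\le e^{2m(e-1)-6m}\le e^{-2m}.
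\]
Since $m\ge n$, the event $\mathcal E=\{\max_\ell N_\ell\le6m\}$ has probability at least $1-ne^{-2n}\ge3/4$.

On $\mathcal E$, color the early rounds in increasing order.
Give each the smallest color not used by an earlier round whose waiting interval contains it.
At most $6m$ colors are used, and rounds of the same color have disjoint waiting intervals.
Disjoint waiting intervals end at different deadlines among $T_1,\ldots,T_n$.
Hence each color class has at most $n\le k$ elements, and in particular at most $k$ runs.

For each color class $t_1<\cdots<t_a$, define
\[
  \widetilde X_{t_1}=0,\qquad\widetilde X_{t_{i+1}}=X_{t_i}\quad(1\le i<a).
\]
On rounds that are not early, let $\widetilde X_t=X_t$.
Outside $\mathcal E$, let $\widetilde X$ be the all-zero stream.
On $\mathcal E$, the stream $X$ arises from $\widetilde X$ by one withdrawal along each color class.

Let $\widetilde I_t$ and $\widetilde Y$ be the analogues of $I_t$ and $Y$ when the algorithm is run on $\widetilde X$.
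Apply group privacy conditionally on $(U,V,\tau)$, and then average.
With \eqref{eq:success}, this gives
\begin{equation}\label{eq:transfer}
  \frac12\le\Pb\bigl(\{Y\ge3n/4\}\cap\mathcal E\bigr)\le e^{6m\varepsilon}\,\Pb(\widetilde Y\ge3n/4).
\end{equation}

\emph{On the postponed stream the learner must guess.}
The rearrangement depends only on $V$.
It discards each early vector of level $\ell$ or moves it past $T_\ell$, and the other vectors of level $\ell$ already lie past $T_\ell$.
Hence $\widetilde X_1,\ldots,\widetilde X_{T_\ell}$ are functions of $V$ and $U_1,\ldots,U_{\ell-1}$.

Condition on $V$, $\tau$, the seed, and $U_1,\ldots,U_{\ell-1}$.
This fixes $\widetilde I_{\tau_\ell}$ and the first $\ell-1$ summands of $\widetilde Y$, while $U_\ell$ remains uniform on $[q]$.
The $\ell$th summand therefore equals $1$ with conditional probability at most $1/q$.
By iterated conditioning,
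\[
  \E\bigl[q^{\widetilde Y}\bigr]\le\Bigl(2-\frac1q\Bigr)^n\le q^{5n/8}.
\]
The last inequality is checked directly for $q=2,3$, and for $q\ge4$ it follows from $q^{5/8}\ge2$.
By Markov's inequality,
\[
  \Pb(\widetilde Y\ge3n/4)\le q^{-n/8}\le K^{-1/16}.
\]
Since $6m\varepsilon\le0.03\log K$, inequality \eqref{eq:transfer} now gives
\[
  \frac12\le K^{0.03-1/16}<K^{-1/32}\le\frac12,
\]
a contradiction.
\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\Lambda=\min\{k,\log K,\log(e/\Delta)\}$, and note that $\log(e/\Delta)\le1/\Delta$.

\emph{Upper bound.}
If $\Lambda=k$, run the random-window algorithm with parameter $\min\{1,\varepsilon/k\}$.
It is $\varepsilon$-private for $k$-neighbors by Lemma~\ref{lem:chains}(ii) and group privacy.
Otherwise, run the rank algorithm with parameter $\min\{1,\varepsilon\}$.
It is $\varepsilon$-private for $k$-neighbors by Lemma~\ref{lem:chains}(i).
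Theorems~\ref{thm:window} and~\ref{thm:rank} give the claimed regret.
When the parameter is capped at $1$, the privacy term of either theorem is $O(\log K/\Delta)$ and is absorbed in the first term.

\emph{Lower bound.}
If $K<2^{32}$, then $\Lambda\le23$.
If $\varepsilon>1/400$, then $\Lambda\log K/\varepsilon\le400\log K/\Delta$.
In both cases Lemma~\ref{lem:baseline} suffices.
Otherwise, let
\[
  n=\bigl\lfloor\min\{k,\log_2K,\log_2(1/\Delta)\}\bigr\rfloor.
\]
Then $n\ge1$, $n\ge\Lambda/4$, and $2^{-n}\ge\Delta$.
Proposition~\ref{prop:lower} gives $\cR_k\gtrsim\Lambda\log K/\varepsilon$, and Lemma~\ref{lem:baseline} supplies the other term.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:prefix}]
By Lemma~\ref{lem:chains}(i), both relations contain that of $\infty$-neighbors, so the lower bound carries over.
Theorem~\ref{thm:rank} gives the upper bound for block neighbors.
If $x,x'$ are prefix-sum neighbors, their block sums differ by at most $2$ in each coordinate.
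Both are then block neighbors of $(x+x')/2$.
It suffices to run the rank algorithm with parameter $\min\{1,\varepsilon/2\}$.
\end{proof}

\section{Why the Extra Logarithm Returns}

The instances of Proposition~\ref{prop:lower} illustrate the difference between the regimes.
They split the entropy $\log K$ of the best action into $n$ letters, each of which matters at its own time scale.

Under replacement, the evidence on different letters belongs to different users.
Each letter can be learned with the full privacy budget, at a regret of order $(\log K)/(n\varepsilon)$.
The total is $\log K/\varepsilon$, whatever the value of $n$.
The softmax potential of \cite{cesari2026} carries out this accounting for all instances.

A vacancy chain ties the scales together.
One chain can postpone a sample about the first letter, then a sample about the second, and so on.
About $\log K/\varepsilon$ chains postpone that many samples about every letter.
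The learner must then pay for the entropy of the whole word on a constant fraction of the letters, and the total becomes $n\log K/\varepsilon$.
The three terms in the minimum are the three limits on $n$.
A chain needs one run per letter, each letter needs one bit, and each further letter halves the gap.

In a single line, a withdrawal also reaches every scale, but it moves each sample by only one round.
This is negligible compared with the length of a late block, and a random offset absorbs it at a summable cost.

In the rank algorithm, the factor $\log K$ enters twice.
Lemma~\ref{lem:budget} bounds the total privacy loss by $O(\log K/\theta)$, so the threshold is set at order $\log K/\varepsilon$.
Inequality \eqref{eq:rank} then bounds the early regret by $O(\log K)$ times the threshold.
The lower bound shows that, for small gaps and long chains, neither factor can be removed.

\section{Conclusion}

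The privacy price $\log K/\varepsilon$ of stochastic DTOL survives a withdrawal that shifts the entire future of a single line.
It grows linearly with the number of jumps the vacancy may make, up to a factor $\min\{\log K,\log(e/\Delta)\}$, and the regret stays bounded in the horizon throughout.
Our lower bound uses loss vectors with dependent coordinates.
We leave open the optimal rate for independent coordinates, and the optimal rate under approximate privacy.

\end{document}
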